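# The vanishing-delay limit of exact penalty dynamics with different local box constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper examines the exact penalty algorithm for distributed optimization when each agent sees its neighbors with a small delay. Written agent by agent, the algorithm is a differential inclusion with many solutions, only one of which is the subgradient flow known to converge. We determine which solution a vanishing delay selects. For local box constraints, convex costs that are smooth up to a separable term, and any weighted directed graph, all delayed trajectories converge to one flow, however the positive delays vary over links and time. Its velocity is given by an explicit min–max formula and is, in every component, the slowest that the inclusion allows. For arbitrary convex constraints on a connected undirected graph with gain above the subgradient bound, delayed agents never leave the box spanned by their initial histories. An example shows that the limit need not be unique for constraints other than boxes. On undirected graphs, a thin boundary layer that is wide relative to the delay recovers the subgradient flow.**

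## I. Introduction

In distributed optimization, agents minimize a sum of private costs by communicating with their neighbors. One way to enforce agreement is to penalize the $l_1$ distance between neighboring states. A finite gain makes this penalty exact, and the resulting algorithms need only the signs of relative states [2]–[4].

Liu, Liang and Hong [1] applied this idea to agents with different local constraints. They obtained exponential convergence for strongly convex costs without dual variables. Their algorithm is stated twice, once agent by agent and once as the subgradient flow of the penalized cost. The two inclusions are not the same. When two neighbors agree, the first lets each of them choose its sign freely in $[-1,1]$, whereas the second requires opposite choices. The convergence proofs concern the second, but the agents execute the first. It is therefore natural to ask which solution a network follows when every agent sees its neighbors slightly late.

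Sliding motion on intersecting switching surfaces is known to depend on the regularization [5], [6], and signum protocols have solutions that drift along the consensus line [7]. The recent work [8] studies the signum protocol with independent signs on directed graphs. It exhibits nonuniqueness and gives a sharp condition for all solutions to reach consensus, but it does not select a solution. For linear coupling, consensus is robust to delay [9]. With high linear gain and small constant delays, [10] shows that the averaged dynamics is multiplied by a scalar depending on the delays, so that the minimizer is preserved. We know of no earlier description of the vanishing-delay limit for sign coupling.

Our contributions are the following.

1) For box constraints and convex costs that are smooth up to a separable term, we identify the limit on every weighted directed graph (Theorem 4.1). It is a unique flow, Lipschitz in the initial state, with an explicit velocity. Thus delay selects a canonical solution of the inclusion in [8] with zero disturbance. In contrast with [10], the limit does not depend on the delays, and it generally has new equilibria.

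2) We determine the consequences for optimization. In the above setting with symmetric weights, bounded trajectories of the limit approach points that no single agent can improve (Theorem 4.2). For arbitrary convex constraints and a large common gain on a connected undirected graph, any consensus is frozen. We also characterize the graphs on which the limit always reaches consensus (Theorems 4.3 and 4.4).

Section II collects preliminaries, and Section III describes the delayed algorithm. Section IV contains the results and proofs. Section V solves three examples, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $l_1$, $l_2$ and $l_\infty$ norms, and $x^c$ for the $c$th coordinate of $x$. The map $\mathrm{Sgn}=\partial|\cdot|$ acts componentwise and equals $[-1,1]$ at zero. The upper and lower right Dini derivatives are $\overline D$ and $\underline D$.

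For a convex $\psi:\mathbb R^m\to\mathbb R$, the subdifferential $\partial\psi$ is monotone, upper semicontinuous and bounded on bounded sets. Let $\partial_c^-\psi(x)$ and $\partial_c^+\psi(x)$ be the least and greatest values of $\eta^c$ over $\eta\in\partial\psi(x)$.

We repeatedly use the fact that two absolutely continuous functions have the same derivative at almost every time at which they coincide. We also need two standard results.

*Lemma 2.1 ([11]):* If $\Phi:\mathbb R^N\rightrightarrows\mathbb R^N$ is upper semicontinuous with nonempty convex compact values, then $\dot z\in\Phi(z)$ has a local solution from every point. The solution can be continued as long as it stays bounded.

*Lemma 2.2 (convergence theorem, [11]):* Let $\psi$ be convex and finite. On a compact interval, let continuous functions $z_\nu$ converge uniformly to $z$, and let $\eta_\nu\to\eta$ weakly in $L^2$. If $\eta_\nu\in\partial\psi(z_\nu)$ a.e., then $\eta\in\partial\psi(z)$ a.e.

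## III. Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ wish to solve

$$\min_{x\in\mathbb R^m}\sum_{i\in\mathcal V}f_i(x)\quad\text{s.t.}\quad g_{ik}(x)\le0\ \text{ for all } i,k. \tag{1}$$

Fix $K_1\ge0$ and put $M_i=f_i+K_1\sum_k\max(0,g_{ik})$. Agent $i$ gives weight $a_{ij}\ge0$ to agent $j$, with $a_{ii}=0$. Write $a_i(B)=\sum_{j\in B}a_{ij}$ and $d_i=a_i(\mathcal V)$. The agent-wise algorithm is

$$\dot x_i\in-\partial M_i(x_i)-\sum_j a_{ij}\,\mathrm{Sgn}(x_i-x_j). \tag{2}$$

For symmetric weights and $\mathbf x=col(x_1,\dots,x_n)$, the subgradient flow is

$$\dot{\mathbf x}\in-\partial h(\mathbf x),\qquad h(\mathbf x)=\sum_iM_i(x_i)+\frac12\sum_{i,j}a_{ij}|x_i-x_j|. \tag{3}$$

These are [1, (8)] and [1, (9)], with edge weights $K_2$ and $2K_2$, respectively. For the same weights, every solution of (3) solves (2).

With delay, the agents run

$$\dot x_i(t)=-\eta_i(t)-\sum_ja_{ij}s_{ij}(t),\qquad\eta_i(t)\in\partial M_i(x_i(t)), \tag{4}$$

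where

$$\begin{gathered}s_{ij}(t)\in\mathrm{Sgn}\big(x_i(t)-x_j(t-\tau_{ij}(t))+e_{ij}(t)\big),\\ 0<\tau_{ij}(t)\le\tau,\qquad\|e_{ij}(t)\|_\infty\le\rho\,\tau_{ij}(t).\end{gathered} \tag{5}$$

A *$(\tau,\rho)$-solution* is a continuous curve on $[-\tau,\infty)$ that is locally absolutely continuous on $[0,\infty)$ and satisfies (4)–(5) a.e. for some measurable $\eta_i,s_{ij},\tau_{ij},e_{ij}$. Its restriction to $[-\tau,0]$ is its *history*. A *limit trajectory* is a locally uniform limit on $[0,\infty)$ of $(\tau_\nu,\rho_\nu)$-solutions with $\tau_\nu,\rho_\nu\to0$.

Each result says which of the following assumptions it needs.

*Assumption 1:* All $f_i$ and $g_{ik}$ are convex and finite on $\mathbb R^m$.

*Assumption 2:* Each $M_i$ has the form $M_i(x)=\phi_i(x)+\sum_cr_{ic}(x^c)$, where $\phi_i$ and $r_{ic}$ are convex and $\|\nabla\phi_i(x)-\nabla\phi_i(y)\|_\infty\le\Lambda\|x-y\|_\infty$.

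*Assumption 3:* The weights are symmetric.

*Assumption 4:* The graph is undirected and connected, $n\ge2$, and $a_{ij}=\kappa>0$ on every edge.

Assumption 2 covers different local boxes, such as generation capacities, together with smooth costs and $l_1$ regularizers. Example 3 shows that it cannot be dropped from Theorem 4.1.

*Remark 1:* The delays may be asymmetric and time-varying. In particular, (5) covers periodic, asynchronous or event-triggered messages that are held until the next one arrives. The errors $e_{ij}$ cover any dead zone, hysteresis or boundary layer of width at most $\rho\tau_{ij}$. Each agent uses its own current state. Schemes that delay the agent's own state as well are outside the scope of this paper.

## IV. Main Results

We first define a vector field, then prove that it governs the limit, and finally study its effect on problem (1).

### A. The Limit Dynamics

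Fix a state $\mathbf x$ and a coordinate $c$. The *cluster* of agent $i$ is $C=\{j:x_j^c=x_i^c\}$. For $k\in B\subset C$, define

$$\begin{aligned}p_k(\mathbf x,B)&=-\partial_c^+M_k(x_k)-d_k+2a_k(\{j\notin B:x_j^c\ge x_k^c\}),\\ q_k(\mathbf x,B)&=-\partial_c^-M_k(x_k)+d_k-2a_k(\{j\notin B:x_j^c\le x_k^c\}).\end{aligned} \tag{6}$$

Thus $p_k$ is the velocity of agent $k$ when $B$ pulls it down and the rest of its cluster pulls it up. In $q_k$ these directions are reversed. We omit $\mathbf x$ when it is clear. Put

$$L_i^c=\min_{i\in B\subset C}\ \max_{k\in B}\,p_k(B),\qquad U_i^c=\max_{i\in B\subset C}\ \min_{k\in B}\,q_k(B). \tag{7}$$

The limit dynamics is

$$\dot{\mathbf x}=F(\mathbf x),\qquad F_i^c=\min\{U_i^c,\max\{L_i^c,0\}\}. \tag{8}$$

We show below that $L_i^c\le U_i^c$, so $F_i^c$ is the point of $[L_i^c,U_i^c]$ nearest to zero.

Since $p_k$ is nonincreasing and $q_k$ is nondecreasing in $B$,

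$$p_i(C)\le L_i^c,\qquad U_i^c\le q_i(C). \tag{9}$$

Replacing $\mathbf x$ by $-\mathbf x$ and $M_i$ by $M_i(-\,\cdot)$ exchanges $p$ with $-q$ and $L$ with $-U$. We call this *reflection*. A superscript $0$, as in $L^0,U^0,F^0$, refers to the cost-free problem $M_i\equiv0$.

*Remark 2:* The numbers in (7) are generalized core numbers and can be computed by peeling [12]. Start with $B=C$, and repeatedly remove an agent that maximizes $p_k(B)$. Then $L_i^c$ is the least of the maxima recorded up to and including the removal of $i$. To see this, compare any $B\ni i$ with the set remaining when the first member of $B$ is removed.

### B. Existence and Convergence Analysis

The proof combines compactness, consistency and comparison, as in the theory of monotone schemes [13].

*Lemma 4.1:* Under Assumption 1, every continuous history has a $(\tau,0)$-solution with $\tau_{ij}\equiv\tau$. Any sequence of $(\tau_\nu,\rho_\nu)$-solutions with $\tau_\nu,\rho_\nu\to0$ and bounded values at $t=0$ has a locally uniformly convergent subsequence. Every limit trajectory is locally Lipschitz and solves (2).

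*Proof:* Fix $\bar\eta_i\in\partial M_i(0)$. Monotonicity and $s_{ij}\in[-1,1]^m$ give

$$\frac{d}{dt}\|x_i\|\le\|\bar\eta_i\|+\sqrt m\,d_i\quad\text{a.e.} \tag{10}$$

Hence states and velocities are bounded on $[0,T]$, independently of the delays and errors.

For a constant delay, the delayed states are known continuous functions on each interval $[l\tau,(l+1)\tau]$. Lemma 2.1, with time as an extra state, gives a solution on this interval. The selections can be taken measurable by Filippov's lemma.

The Arzelà–Ascoli theorem gives the convergent subsequence. Along a further subsequence, the selections $\eta_i$ and $s_{ij}$ converge weakly in $L^2(0,T)$. The argument of Sgn in (5) converges to $x_i-x_j$ uniformly on $[\delta,T]$ for each $\delta>0$. Lemma 2.2 now yields (2). ■

The next lemma bounds every solution of the agent-wise inclusion.

*Lemma 4.2:* Under Assumption 1, every solution of (2) satisfies, at every $t_0\ge0$,

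$$L_i^c(\mathbf x(t_0))\le\underline Dx_i^c(t_0)\le\overline Dx_i^c(t_0)\le U_i^c(\mathbf x(t_0)).$$

In particular, $L_i^c\le U_i^c$ everywhere.

*Proof:* Evaluate $C$, $q_k$ and $U_i^c$ at $\mathbf x(t_0)$, and put $z=x_i^c(t_0)$. Fix $\theta>U_i^c$ and let

$$B=\{k\in C:\overline Dx_k^c(t_0)>\theta\}.$$

Suppose that $i\in B$. By (7), some $k\in B$ has $q_k(B)<\theta$.

Take $\theta'>\theta$ and $\ell(t)=z+\theta'(t-t_0)$. For $t>t_0$ close to $t_0$, three facts hold:

- Every $j\in C\setminus B$ has $x_j^c(t)<\ell(t)$.
- Every $j$ with $x_j^c(t_0)<z$ has $x_j^c(t)<x_k^c(t)$.
- By upper semicontinuity, every $\eta\in\partial M_k(x_k(t))$ has $-\eta^c\le-\partial_c^-M_k(x_k(t_0))+\theta-q_k(B)$.

At such times, if $x_k^c(t)>\ell(t)$, then all $j\notin B$ with $x_j^c(t_0)\le z$ lie strictly below agent $k$. So (2) and (6) give $\dot x_k^c\le\theta<\theta'$ for almost every such $t$. Since $x_k^c(t_0)=\ell(t_0)$, it follows that $x_k^c\le\ell$ on a right neighborhood of $t_0$. Thus $\overline Dx_k^c(t_0)\le\theta'$ for every $\theta'>\theta$, contradicting $k\in B$.

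Hence $i\notin B$, which proves the upper bound. Reflection gives the lower bound. By Lemma 4.1, a solution starts at every point, so $L_i^c\le U_i^c$. ■

Delay adds one restriction: an agent that leads a moving group sees all other members behind it. The proof uses a running maximum, a standard device for delayed consensus (see, e.g., [9], [10]).

*Lemma 4.3:* Under Assumption 1, let $\mathbf x$ be a $(\tau,\rho)$-solution, $B\subset\mathcal V$ and $0\le t_0<t_1$. Let $\ell$ be affine with slope $\mu>\rho$, and let $x_j^c\le\ell$ on $[t_0-\tau,t_0]$ for all $j\in B$. Suppose that for a.e. $t\in[t_0,t_1]$, every $k\in B$ with $x_k^c(t)>\ell(t)$ satisfies

$$-\eta_k^c(t)-a_k(B)-\sum_{j\notin B}a_{kj}s_{kj}^c(t)\le\mu. \tag{11}$$

Then $x_k^c\le\ell$ on $[t_0,t_1]$ for all $k\in B$.

*Proof:* The function

$$R(t)=\max\Big\{0,\ \max_{k\in B}\ \max_{t_0-\tau\le s\le t}\big(x_k^c(s)-\ell(s)\big)\Big\}$$

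is Lipschitz and nondecreasing on $[t_0,t_1]$, with $R(t_0)=0$. If it is not identically zero, then $R(t)>0$ and $\dot R(t)>0$ on a set of positive measure. Choose $t$ in this set where (4), (5) and the hypothesis hold.

We have $R(t)=x_k^c(t)-\ell(t)$ for some $k\in B$, since otherwise $R$ would be constant just after $t$. As $R\ge x_k^c-\ell$ with equality at $t$, it follows that $\dot R(t)=\dot x_k^c(t)-\mu$.

For $j\in B$, the definition of $R$ gives $x_j^c(t-\tau_{kj})-\ell(t-\tau_{kj})\le x_k^c(t)-\ell(t)$. Therefore

$$x_k^c(t)-x_j^c(t-\tau_{kj})\ge\mu\tau_{kj}>|e_{kj}^c|,$$

and $s_{kj}^c(t)=1$. So $\dot x_k^c(t)$ equals the left side of (11), and $\dot R(t)\le0$. This is a contradiction. ■

*Lemma 4.4:* Under Assumption 1, let $\mathbf x$ be a limit trajectory and $t_0\ge0$. Evaluate all quantities at $\mathbf x(t_0)$.

(a) If Assumption 2 holds, the right derivative of $x_i^c$ at $t_0$ exists and equals $F_i^c$.

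(b) Suppose instead that all subgradients of all $M_k$ have $l_\infty$ norm at most $\xi$ on an open set containing $x_1(t_0),\dots,x_n(t_0)$. Then

$$\begin{aligned}\overline Dx_i^c(t_0)&\le\min\big\{U_i^{0,c}+\xi,\ \max\{L_i^{0,c}+\xi,0\}\big\},\\ \underline Dx_i^c(t_0)&\ge\max\big\{L_i^{0,c}-\xi,\ \min\{U_i^{0,c}-\xi,0\}\big\}.\end{aligned} \tag{12}$$

*Proof:* (a) Let $B\ni i$ attain the minimum defining $L_i^c$, and put $z=x_i^c(t_0)$. Fix $\mu>\max\{L_i^c,0\}$ and let $\gamma=\mu-L_i^c$. Since $\nabla\phi_k$ is continuous and $r_{kc}$ is convex, each $x_k(t_0)$ with $k\in B$ has a neighborhood $O_k$ such that

$$y\in O_k,\ \ y^c>z,\ \ \eta\in\partial M_k(y)\ \Longrightarrow\ \eta^c\ge\partial_c^+M_k(x_k(t_0))-\gamma. \tag{13}$$

Let $\tilde{\mathbf x}$ denote the $\nu$th approximating solution. There is $\delta>0$ such that, for all large $\nu$, all $k\in B$ and a.e. $t\in[t_0+\tau_\nu,t_0+\delta]$, we have $\tilde x_k(t)\in O_k$, and $s_{kj}^c(t)=1$ for every $j$ with $x_j^c(t_0)<z$. Put

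$$\ell(t)=z+\epsilon_\nu+\mu(t-t_0),\qquad\epsilon_\nu=\max_{k\in B}\ \max_{t_0\le s\le t_0+\tau_\nu}|\tilde x_k^c(s)-z|\to0.$$

Whenever $\tilde x_k^c(t)>\ell(t)$, (13) shows that the left side of (11) is at most $p_k(B)+\gamma\le\mu$. For large $\nu$ we have $\rho_\nu<\mu$, so Lemma 4.3 applies from time $t_0+\tau_\nu$. Letting $\nu\to\infty$ gives $x_i^c(t)\le z+\mu(t-t_0)$ on $[t_0,t_0+\delta]$.

Hence $\overline Dx_i^c(t_0)\le\max\{L_i^c,0\}$. Together with Lemma 4.2, this gives $\overline Dx_i^c(t_0)\le F_i^c$. Reflection gives $\underline Dx_i^c(t_0)\ge\max\{L_i^c,\min\{U_i^c,0\}\}=F_i^c$.

(b) Repeat the argument with a set $B$ attaining $L_i^{0,c}$, using $\eta^c\ge-\xi$ in place of (13). This gives $\overline Dx_i^c(t_0)\le\max\{L_i^{0,c}+\xi,0\}$. Lemma 4.2 gives $\overline Dx_i^c(t_0)\le U_i^c\le U_i^{0,c}+\xi$. The second line follows by reflection. ■

Although $F$ is discontinuous, it satisfies a comparison principle.

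*Lemma 4.5:* Under Assumptions 1 and 2, let $\mathbf x,\mathbf y$ be absolutely continuous, with $\|\dot{\mathbf x}-F(\mathbf x)\|_\infty\le\beta_1$ and $\|\dot{\mathbf y}-F(\mathbf y)\|_\infty\le\beta_2$ a.e. Then $W=\|\mathbf x-\mathbf y\|_\infty$ satisfies $\dot W\le\Lambda W+\beta_1+\beta_2$ a.e.

*Proof:* We have $\dot W=0$ a.e. on $\{W=0\}$. Consider a time with $W>0$ at which the hypotheses hold, the functions $W$, $x_j^c$, $y_j^c$, $\pm(x_j^c-y_j^c)$ are differentiable, and those that coincide have equal derivatives. After exchanging the curves if necessary, $W=x_i^c-y_i^c$ for some $i,c$. Define

$$B=\{k:x_k^c=x_i^c,\ y_k^c=y_i^c\},\qquad v=\min_{k\in B}F_k^c(\mathbf x),\qquad w=\max_{k\in B}F_k^c(\mathbf y).$$

The members of $B$ share one velocity in each curve, so $\dot W\le v-w+\beta_1+\beta_2$. It remains to show that $v-w\le\Lambda W$. This is clear if $v\le0\le w$.

Suppose that $v>0$. Then $F_i^c(\mathbf x)=L_i^c(\mathbf x)$, so $v\le p_k(\mathbf x,B)$ for some $k\in B$. By (9), $w\ge L_k^c(\mathbf y)\ge p_k(\mathbf y,C')$, where $C'$ is the cluster of $k$ in $\mathbf y$.

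If $j\notin B$ and $x_j^c\ge x_k^c$, then $y_j^c\ge x_j^c-W\ge y_k^c$. Equality throughout would put $j$ in $B$, so $y_j^c>y_k^c$. Thus every agent counted in the last term of $p_k(\mathbf x,B)$ is also counted in $p_k(\mathbf y,C')$. Consequently,

$$v-w\le\partial_c^+M_k(y_k)-\partial_c^+M_k(x_k)\le\Lambda W,$$

where the last step uses Assumption 2 and $y_k^c<x_k^c$.

If $w<0$, apply the same argument to the reflected pair $(-\mathbf y,-\mathbf x)$. ■

We can now state the main result.

**Theorem 4.1:** Under Assumptions 1 and 2, the following hold for arbitrary nonnegative weights and every $\mathbf x_0\in\mathbb R^{nm}$.

1) There is exactly one locally absolutely continuous $\mathbf x$ that satisfies (8) a.e. with $\mathbf x(0)=\mathbf x_0$. It solves (2) and has right derivative $F(\mathbf x(t))$ at every $t\ge0$. Any two solutions of (8) satisfy
$$\|\mathbf x(t)-\mathbf y(t)\|_\infty\le e^{\Lambda t}\|\mathbf x(0)-\mathbf y(0)\|_\infty. \tag{14}$$

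2) Every sequence of $(\tau_\nu,\rho_\nu)$-solutions with $\tau_\nu,\rho_\nu\to0$, whose values at $t=0$ tend to $\mathbf x_0$, converges to $\mathbf x$ locally uniformly.

3) No solution of (2) is slower in any component. That is, every solution $\mathbf y$ of (2) with $\mathbf y(0)=\mathbf x_0$ satisfies
$$\liminf_{t\downarrow0}\frac{|y_i^c(t)-y_i^c(0)|}{t}\ge|F_i^c(\mathbf x_0)|\quad\text{for all }i,c.$$

*Proof:* By Lemma 4.1, there is a limit trajectory from $\mathbf x_0$, and it solves (2). By Lemma 4.4(a), its right derivative is $F$ at every time. Lemma 4.5 and Gronwall's inequality give (14), and hence uniqueness.

Every subsequence in 2) has a further subsequence converging to a limit trajectory from $\mathbf x_0$. That trajectory solves (8), so it equals $\mathbf x$. This proves 2).

Statement 3) follows from Lemma 4.2, because $F_i^c$ is the point of $[L_i^c,U_i^c]$ nearest to zero. ■

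*Remark 3:* Where the $M_k$ are differentiable, let

$$b_k=-\partial_cM_k(x_k)-\sum_{j\notin C}a_{kj}\,\mathrm{sgn}(x_k^c-x_j^c). \tag{15}$$

Under (3), a cluster that stays together moves at the mean of the $b_k$. This averaging is how the network adds up its gradients. Under (8), such a cluster moves at the point of $\bigcap_{k\in C}[b_k-a_k(C),\,b_k+a_k(C)]$ nearest to zero. The internal links act as dry friction, and a single extreme agent sets the speed.

### C. Consequences for Optimization

Call $\mathbf x$ an *agent-wise minimizer* if each $x_i$ minimizes $h$ with the other states held fixed. Such points are familiar as the traps of coordinate descent for the fused lasso [14].

**Theorem 4.2:** Under Assumptions 1–3, $F(\mathbf x)=0$ if and only if $\mathbf x$ is an agent-wise minimizer. Along (8), $\dot h\le-\|\dot{\mathbf x}\|^2$ a.e., and every bounded solution approaches the set of agent-wise minimizers.

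*Proof:* A point is an agent-wise minimizer exactly when the constant curve at that point solves (2). In that case, Lemma 4.2 gives $0\in[L_i^c,U_i^c]$, so $F=0$. Conversely, if $F=0$, the constant curve solves (8), and hence (2) by Theorem 4.1.

At almost every time, each cluster $C$ has a common velocity $v_C$. Moreover, each $r_{kc}$ has countably many kinks, so at almost every time it is differentiable at $x_k^c$ unless $\dot x_k^c=0$. By the chain rule and symmetry of the weights,

$$\dot h=-\sum_c\ \sum_{C:\,v_C\ne0}v_C\sum_{k\in C}b_k.$$

Let $v_C>0$. Then $L_k^c=v_C$ for all $k\in C$. So every nonempty $B\subset C$ contains an agent $k$ with

$$v_C\le p_k(B)=b_k+a_k(C\setminus B)-a_k(B).$$

Start from $B=C$, remove such agents one at a time, and add the inequalities. Each internal edge appears once with each sign. Hence $\sum_{k\in C}v_C\le\sum_{k\in C}b_k$. Reflection handles $v_C<0$, and $\dot h\le-\|\dot{\mathbf x}\|^2$ follows.

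For a bounded solution, this gives $\int_0^\infty\|\dot{\mathbf x}\|^2dt<\infty$. If $\mathbf x(t_\nu)\to\bar{\mathbf x}$ with $t_\nu\to\infty$, then $\mathbf x(t_\nu+\cdot)\to\bar{\mathbf x}$ uniformly on $[0,1]$. By (14), the solution from $\bar{\mathbf x}$ is constant on $[0,1]$. Thus $F(\bar{\mathbf x})=0$. ■

We next allow arbitrary convex constraints. Following [15], call a nonempty $B\subset\mathcal V$ *cohesive* if each member has at least half of its neighbors in $B$. Related conditions govern consensus in weighted-median dynamics [16] and appear in the worst-case analysis of [8].

**Theorem 4.3:** Under Assumptions 1 and 4, let $Q\subset\mathbb R^m$ be an open box on which all subgradients of all $M_i$ have $l_\infty$ norm at most $\xi$. Suppose that $\kappa>\xi$.

1) Let the histories of all agents in a $(\tau,\rho)$-solution lie in a compact box $P\subset Q$. Then
$$\mathrm{dist}_\infty(x_i(t),P)\le\rho(t+\tau)$$
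for as long as the closed $\rho(t+\tau)$-neighborhood of $P$ lies in $Q$. In particular, if $\rho=0$, the agents never leave $P$, and a constant consensus history in $Q$ never moves.

2) Suppose that the graph has no two disjoint cohesive sets. Let $\mathbf x$ be a limit trajectory with all $x_i(0)\in Q$, and put $\Delta=\max_{i,j}\|x_i(0)-x_j(0)\|_\infty$. Then $\mathbf x$ reaches a consensus value $z$ by time $T=\Delta/(\kappa-\xi)$ and stays there. Moreover,
$$\|z-z_0\|_\infty\le\frac{\xi\Delta}{\kappa-\xi},$$
where $z_0$ depends only on the graph and the initial states.

*Proof:* 1) Apply Lemma 4.3 with $B=\mathcal V$ and $\ell(t)=\max_{y\in P}y^c+\mu(t+\tau)$, where $\mu>\rho$. Until an agent first leaves $Q$, the left side of (11) is at most $\xi-d_k<0$. Let $\mu\downarrow\rho$ and use reflection. The bound holds up to the first exit time, so no exit occurs while the stated neighborhood lies in $Q$.

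2) Fix $c$, and let $C$ be the top cluster in that coordinate. For $i\in C$, we have $L_i^{0,c}\le\max_{k\in C}(-d_k)\le-\kappa$. By (12), $\max_jx_j^c$ is nonincreasing while the agents are in $Q$. Likewise, $\min_jx_j^c$ is nondecreasing. So the agents stay in $Q$, and any consensus is permanent.

If the top and bottom clusters differ, one of them is not cohesive. By reflection, suppose that it is the top cluster $C$. Then (9) gives some $k\in C$ with

$$U_k^{0,c}\le a_k(C)-a_k(\mathcal V\setminus C)\le-\kappa.$$

By (12), $\max_jx_j^c-\min_jx_j^c$ decreases at rate at least $\kappa-\xi$ a.e. until it vanishes. This proves the time bound.

Let $\mathbf y$ solve $\dot{\mathbf y}=F^0(\mathbf y)$ with $\mathbf y(0)=\mathbf x(0)$. By Theorem 4.1 and the preceding argument with $\xi=0$, it stops at a consensus value $z_0$ by time $\Delta/\kappa\le T$. This value is independent of $\kappa$, which only rescales time.

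Finally, (12) implies $\|\dot{\mathbf x}-F^0(\mathbf x)\|_\infty\le\xi$ a.e. Lemma 4.5 for the cost-free problem, where $\Lambda=0$, gives $\|\mathbf x(T)-\mathbf y(T)\|_\infty\le\xi T$. ■

*Remark 4:* The rule $K_2>n\xi/2$ of [1] implies $\kappa>\xi$ when the Lipschitz constant is taken over $Q$. On the graphs in 2), raising the gain therefore makes the output less dependent on the costs and constraints. For a complete graph of odd order, $z_0$ is the coordinatewise median of the initial states. Indeed, the median cluster has $p_k^0(C)\le0\le q_k^0(C)$ for all its members, so it never moves.

On all other connected graphs, even consensus can fail.

**Theorem 4.4:** Under Assumption 4, suppose that $A$ and $B$ are disjoint cohesive sets. There are scalar strongly convex quadratic costs, interval constraints and initial histories with the following property. For all $K_1$, $\kappa$ and $\tau$, every $(\tau,0)$-solution satisfies $x_i(t)-x_j(t)\ge2$ for all $i\in A$, $j\in B$ and $t\ge0$.

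*Proof:* Let $f_k(x)=\frac12(x-z_k)^2$, where $z_k$ equals $1$ on $A$, $-1$ on $B$, and $0$ elsewhere. Give every agent the constraint $-2\le x\le2$ and the constant history $z_k$.

Apply Lemma 4.3 to $B$ with $\ell(t)=-1+\mu(t+\tau)$ and $\mu>0$. Above this line $\eta_k\ge0$, so the left side of (11) is at most $a_k(\mathcal V\setminus B)-a_k(B)\le0$. Letting $\mu\downarrow0$ gives $x_j\le-1$ on $B$. Reflection gives $x_i\ge1$ on $A$. ■

This applies to every cycle with at least four nodes, including the 30-node network of [1].

For completeness, we show by the usual monotonicity estimate that the opposite order of limits restores (3). Let $\mathrm{sat}$ clip each coordinate to $[-1,1]$.

**Theorem 4.5:** Under Assumptions 1 and 3, let $\mathbf x$ have a fixed constant history and satisfy (4) with

$$s_{ij}(t)=\mathrm{sat}\big((x_i(t)-x_j(t-\tau_{ij}(t)))/\epsilon\big),\qquad0\le\tau_{ij}(t)\le\tau.$$

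Let $\mathbf y$ solve (3) with the same initial value. Then $\mathbf x\to\mathbf y$ locally uniformly as $\epsilon\to0$ and $\tau/\epsilon\to0$. If every $f_i$ is $\alpha$-strongly convex with $\alpha>0$, then

$$\sup_{t\ge0}\|\mathbf x(t)-\mathbf y(t)\|=O(\sqrt\epsilon+\tau/\epsilon).$$

*Proof:* By (10), $\|\dot{\mathbf x}\|_\infty\le G$ on $[0,T]$, with $G$ independent of $\tau$ and $\epsilon$. Under strong convexity, (10) gains the term $-\alpha\|x_i\|$, so one $G$ works for all times.

Put $\sigma_{ij}=\mathrm{sat}((x_i-x_j)/\epsilon)$. Then $\|s_{ij}-\sigma_{ij}\|_\infty\le G\tau/\epsilon$ and $\sigma_{ij}\in\mathrm{Sgn}(x_i-x_j-\epsilon\sigma_{ij})$. Let $\zeta_{ij}=-\zeta_{ji}\in\mathrm{Sgn}(y_i-y_j)$ be the selections in (3). Monotonicity of Sgn gives

$$\big\langle(x_i-x_j)-(y_i-y_j),\,\sigma_{ij}-\zeta_{ij}\big\rangle\ge\epsilon\langle\sigma_{ij},\sigma_{ij}-\zeta_{ij}\rangle\ge-\frac{m\epsilon}4.$$

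Summing over edges, we find that $E=\|\mathbf x-\mathbf y\|^2$ satisfies

$$\dot E\le-2\alpha E+\frac{m\epsilon}4\sum_id_i+\frac{2G\tau}{\epsilon}\Big(m\sum_id_i^2\Big)^{1/2}\sqrt E,$$

with $\alpha=0$ in the convex case. Young's and Gronwall's inequalities prove both claims. ■

With constant delay $\tau>0$, the curve in Theorem 4.5 is a $(\tau,\epsilon/\tau)$-solution. So under Assumptions 1–3, the same implementation tends to (3) when $\tau\ll\epsilon\to0$, and to (8) when $\epsilon\ll\tau\to0$.

## V. Examples

The following examples are solved in closed form.

*Example 1:* Take two scalar agents with $M_1=\frac12(x-1)^2$, $M_2=\frac12(x+1)^2$ and edge weight $\kappa\ge1$. The penalty is exact, and the optimum is $0$. Start at a consensus value $z(0)>\kappa-1$.

The flow (3) gives $z(t)=z(0)e^{-t}$. In contrast, (7) gives $U_1=U_2=\kappa-1-z<0$, so the delayed trajectories converge to

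$$z(t)=\kappa-1+(z(0)-\kappa+1)e^{-t}.$$

The final error $\kappa-1$ is exactly the margin by which the gain exceeds the exactness threshold.

*Example 2:* Consider the directed network in [8, Example 1]. Its nonzero weights are $a_{12}=3$, $a_{13}=1$, $a_{21}=2$ and $a_{32}=1$, with $M_i=0$ and $\mathbf x(0)=(0,1,2)$. Two solutions are given there. One reaches consensus at $1$, and the other never reaches consensus.

Delay selects neither. Agents 1 and 2 meet at $2/3$ at time $1/6$. For $C=\{1,2\}$, we have $p_1(C)=p_2(C)=-2$, $q_1(C)=4$ and $q_2(C)=2$. So both agents stop, and agent 3 joins them at time $4/3$.

*Example 3:* We show that Theorem 4.1 fails for half-space constraints, even with large gains. Take $m=3$ and the path $1$–$2$–$3$–$4$, with any $\kappa\ge2$ and $K_1\ge1$. Let all delays equal $\tau$, and let $\rho=0$. Put

$$u=(1,1,1),\quad\sigma=(1,1,-1),\quad w_2=(-1,-1,2),\quad w_3=(1,0,-1).$$

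For $i=2,3$, let $f_i(x)=-\langle u+w_i,x\rangle$ and $g_i(x)=\langle w_i,x\rangle$. On the plane $g_i=0$, which contains $u$, the set $-\partial M_i$ contains both $u$ and $u+w_i$.

Agents 1 and 4 have zero cost, the constraint $\|x\|_\infty\le2$, and constant histories $\sigma$ and $-\sigma$. The feasible set is bounded and has nonempty interior. For $t\le1/(4\kappa)$ and small $\tau$, both solutions below have $x_1=-x_4=(1-\kappa t)\sigma$. The end agents exert the force $\kappa\sigma$ on agent 2 and $-\kappa\sigma$ on agent 3.

The first solution has $x_2=x_3=0$. It uses $-\eta_i=u+w_i$ and

$$s_{23}=(1,\ 1,\ -1+3/\kappa),\qquad s_{32}=(-1+2/\kappa,\ -1+1/\kappa,\ 1).$$

The second is given, for $t\ge-\tau$, by

$$x_2(t)=2\tau(1,-3,-1)+tu,\qquad x_3(t)=2\tau(0,-4,0)+tu.$$

Each of these agents stays on its own plane. Also,

$$x_2(t)-x_3(t-\tau)=2\tau\sigma+\tau u,\qquad x_3(t)-x_2(t-\tau)=-2\tau\sigma+\tau u,$$

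so $s_{23}=\sigma=-s_{32}$. The coupling forces cancel, and $-\eta_i=u$ gives the stated velocity.

Continue both solutions as in Lemma 4.1 and let $\tau\to0$ along a subsequence. We obtain two limit trajectories from $(\sigma,0,0,-\sigma)$. Near $t=0$, one has $x_2(t)=0$ and the other has $x_2(t)=tu$.

## VI. Conclusion

For box constraints and convex costs that are smooth up to a separable term, a vanishing communication delay selects the slowest solution of the agent-wise exact penalty algorithm. This solution is unique, explicit and independent of the delays on every weighted directed graph, and it generally differs from the subgradient flow. For arbitrary convex constraints on a connected undirected graph, a large gain freezes any consensus, while a suitable boundary layer recovers the subgradient flow. We have not obtained a rate of convergence in Theorem 4.1, or a description of all limit trajectories for constraints other than boxes.
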